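# Detecting Concentrated Conditional Dependence in Time Series: How Far the Root-$n$ Rate Can Be Improved

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song and Wei (2021) test conditional independence in time series with power against local alternatives of size $n^{-1/2}$. Their alternatives preserve the conditional margins, so each direction is a conditional copula, possibly a singular one. For two real responses, we determine how far the rate can be improved when only the concentration of this copula is known.

Average the copula over a region where the conditioning variable has density bounded below. Suppose that the first $j$ binary digits of one coordinate then have conditional entropy at most $\log \ell_j$ given those of the other, where $\ell_j\le \ell_{j+1}\le 2\ell_j$ and the bound is not vacuous. Under a Markov condition, summable strong mixing, and smoothness of order above the dimension of the conditioning variable, the minimax detection rate is
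$$\Big(n\sum_{j\le \log_2 n}\ell_j^{-2}\Big)^{-1/2}.$$
On these classes, the root-$n$ rate can be beaten if and only if $\sum_j\ell_j^{-2}=\infty$, and the largest gain is of order $\sqrt{\log n}$. A randomized test based on repeated squaring attains the rate with unknown margins. If the concentration is assumed only at each separate value of the conditioning variable, no test beats the root-$n$ rate in every direction.

## 1 Introduction

Two variables $Y$ and $Z$ are conditionally independent given $W$ when their joint conditional distribution function factors into its margins. The sensitivity of a test of this hypothesis is usually measured by adding $r_n\Delta$ to the product of the margins and asking how fast $r_n$ may tend to zero before the test loses its power.

Smoothing tests, such as those of Su and White (2008) and Wang and Hong (2018), need $r_n$ to be of larger order than $n^{-1/2}$. The minimax rates over nonparametric smoothness classes are also slower than $n^{-1/2}$ (Neykov et al., 2021; Berrett et al., 2021). The rate $n^{-1/2}$ is obtained by Song (2009) for independent data, and by Song and Wei (2021) and Shi and Shah (2026) for time series. Genest et al. (2007) and Lopez et al. (2026) work at the same rate for unconditional independence. Song and Wei describe it as the fastest rate found for their problem.

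A standard likelihood calculation shows that $n^{-1/2}$ is optimal in directions with finite information. A perturbation of a distribution function need not have finite information, however. For example, a small fraction of the observations may obey an exact but unknown relation. Faster rates are known when such a contamination has a parametric form (Arias-Castro et al., 2020) or lies on a smooth curve (Arias-Castro et al., 2006). We know of no corresponding result when its shape is unrestricted.

In this paper we find the minimax rate when the direction is restricted only through its entropy on dyadic grids. The answer comes from the requirement that the margins be preserved. A direction must spread its mass over at least $2^j$ of the $4^j$ squares of side $2^{-j}$. At this size the problem is critical: no single grid improves on $n^{-1/2}$, but the grids together do. We prove a lower bound for all tests and construct a test that attains it. We also show that no polynomial of fixed degree in our grid statistic attains it, and that the gain disappears when the relation may change with $W$.

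Several ingredients are borrowed. The lower bound uses the second moment method (Ingster and Suslina, 2003) in the overlap form of Arias-Castro et al. (2008) and Addario-Berry et al. (2010). The first of these two papers finds a logarithmic detection boundary for paths in a lattice, which is the closest phenomenon we know. Our random copulas are a randomized form of the recursive construction of Fredricks et al. (2005). The conditional probability integral transform is used as in Bergsma (2004) and Song (2009), the product form of the estimation bias as in Shah and Peters (2020), and dyadic cells as in Zhang (2019). Polynomial statistics are analyzed in the manner of the low-degree method (Kunisky et al., 2019).

The paper proceeds as follows. Section 2 sets up the problem, and Section 3 gives the lower bounds. Section 4 constructs the test, Section 5 studies its size and power, and Section 6 concludes. Assumptions and proofs are in the appendices.

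## 2 The testing problem

Let $\{(W_t,Y_t,Z_t)\}$ be strictly stationary, with $W_t\in\mathbb R^d$ and $Y_t,Z_t$ real, and suppose it is observed for $t=1,\dots,n$. As in Song and Wei (2021), we impose a Markov property:
$$\mathcal L(Y_t,Z_t\mid\mathcal A_{t-1})=\mathcal L(Y_t,Z_t\mid W_t),\qquad \mathcal A_{t-1}=\sigma(W_i,Y_{i-1},Z_{i-1}:i\le t).\tag{1}$$
Write $F(y|w)$ and $G(z|w)$ for the conditional distribution functions of $Y_t$ and $Z_t$. They are unknown, and continuous in $y$ and $z$. We consider
$$F_{Y,Z|W}=FG+r\Delta,\qquad \Delta=C_w(F,G)-FG,\qquad 0\le r\le1,\tag{2}$$
where $C_w$ is a copula depending measurably on $w$. The null hypothesis is $r=0$. By Sklar's theorem, every direction that preserves the margins and gives a distribution function for some $r>0$ is a multiple of a direction in (2).

We identify a copula with its probability measure on the unit square, and write $\Pi$ for the uniform measure. Under (2), the pair
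$$U_t=F(Y_t|W_t),\qquad V_t=G(Z_t|W_t)$$
has conditional law $(1-r)\Pi+rC_{W_t}$.

Let $\mathcal Q_j$ be the partition of the unit square into $4^j$ dyadic squares, which we call the squares of level $j$. Let $|Q|$ be the area of $Q$. Define
$$H_j(C)=-\sum_{Q\in\mathcal Q_j}C(Q)\log C(Q),\qquad \ell_j(C)=2^{-j}e^{H_j(C)}\in[1,2^j].$$
Then $\log\ell_j(C)$ is the conditional entropy of the first $j$ digits of one coordinate given those of the other. If $C$ charges at most $L2^j$ squares of level $j$, then $\ell_j(C)\le L$. In particular, $\ell_j(C)$ is bounded when $C$ is supported on finitely many curves of finite length.

A *profile* is a sequence $\ell$ with $\ell_0=1$, with $\ell_j\le\ell_{j+1}\le2\ell_j$ for all $j$, and with $\ell_q<2^q$ for some $q$. Put
$$\mathcal C(\ell)=\{C:\ell_j(C)\le\ell_j\text{ for all }j\},\qquad \Lambda_n=\sum_{j=1}^{\lfloor\log_2n\rfloor}\ell_j^{-2}.$$
The condition on $q$ excludes $\Pi$ from $\mathcal C(\ell)$. The smallest class is $\mathcal C(\mathbf 1)$, given by $\ell_j\equiv1$.

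Let $\mathcal W_0$ be the region in Assumption A3, and let
$$\bar C=\mathrm E[C_{W_t}\mid W_t\in\mathcal W_0].$$
The null class $\mathcal P_0$ consists of the processes that satisfy Assumptions A1–A3 of Appendix A and (2) with $r=0$. The alternative class $\mathcal P_1(r,\ell)$ consists of those that satisfy A1–A3 and (2) with weight $r$ and $\bar C\in\mathcal C(\ell)$. A test $\psi_n$ is a $[0,1]$-valued function of the sample, possibly using independent randomization.

## 3 Lower bounds on local power

Independent observations suffice for the lower bounds. Fix a density $f_W$ allowed by A2 and A3. Let $\mathrm E_{r,C}$ refer to i.i.d. data in which $W_t$ has density $f_W$ and $(Y_t,Z_t)$ has conditional law $(1-r)\Pi+rC_{W_t}$. Let $\mathrm E_0$ refer to $r=0$. These processes satisfy A1–A3. In the first theorem, $C_w=C$ does not depend on $w$.

**Theorem 1.** *For every profile $\ell$ there is a probability measure $\varpi$ on $\mathcal C(\ell)$, not depending on $n$, with the following property. If $n\ge2$ and $12nr^2\Lambda_n\le1$, then every test satisfies*
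$$\int \mathrm E_{r,C}\psi_n\,d\varpi(C)-\mathrm E_0\psi_n\le\tfrac12\big(e^{nr^2}-1\big)^{1/2}+\frac4n.\tag{3}$$

The next theorem explains why the restriction is placed on the average $\bar C$. Concentration at each value of $W$ gives no improvement on $n^{-1/2}$.

**Theorem 2.** *There is a probability measure $\varpi$, not depending on $n$, on families $(C_w)$ with $C_w\in\mathcal C(\mathbf 1)$ for every $w$, such that (3) holds for every test whenever $n\ge2$ and $nr^2\le1$. In these families, the masses of the squares of level $j$ depend on $w$ only through which of $2^j$ equiprobable intervals contains its first coordinate.*

**Remark 1.** Both theorems yield fixed directions, as in Song and Wei (2021). Suppose that $r_n$ satisfies the stated condition and $nr_n^2\to0$. Since $\varpi$ does not depend on $n$, Fatou's lemma gives, for every sequence of tests, one direction with
$$\liminf_n(\mathrm E_{r_n,C}\psi_n-\mathrm E_0\psi_n)\le0.$$

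**Remark 2.** For $\ell=\mathbf 1$, each copula used in Theorem 1 is supported on a set of area zero. If that set were known, one observation in it would refute the null model of this section, and $nr_n\to\infty$ would suffice. The bound therefore measures the cost of not knowing the direction.

## 4 The testing procedure

We first reduce the data to an approximately Gaussian vector. Let $m=\lfloor n/2\rfloor$, and let $s>d$ be the order of smoothness in A2. With the kernel and bandwidth of A4, put
$$\widehat F(y|w)=\frac{\sum_{t\le m}K((w-W_t)/h)\,1(Y_t\le y)}{\sum_{t\le m}K((w-W_t)/h)}.$$
We clip this to $[0,1]$, set it to zero if the denominator vanishes, and define $\widehat G$ in the same way. For $m<t\le2m$, set
$$(\widehat U_t,\widehat V_t)=(\widehat F(Y_t|W_t),\widehat G(Z_t|W_t))\quad\text{if }W_t\in\mathcal W_0.$$
If $W_t\notin\mathcal W_0$, draw $(\widehat U_t,\widehat V_t)$ independently from $\Pi$.

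Let $\kappa=(s-d)/\{12(s+d)\}$ and $J=\lfloor\kappa\log_2n\rfloor$. Let $\phi(u)$ be the vector with entries $2^{J/2}\{1(u\in I)-2^{-J}\}$, where $I$ runs over the dyadic intervals of length $2^{-J}$. Under $\Pi$, the vector $\phi(U)\otimes\phi(V)$ is centered, and its covariance $\Sigma$ is a known orthogonal projection. Draw $N\sim\mathcal N(0,2\mathrm I-\Sigma)$ independently of everything else, and put
$$X=\frac1{\sqrt2}\Big(\frac1{\sqrt m}\sum_{t=m+1}^{2m}\phi(\widehat U_t)\otimes\phi(\widehat V_t)+N\Big)\in\mathbb R^{\mathcal Q_J}.$$
Lemma B3 shows that, for $r\le n^{-1/4}$, the law of $X$ is close to $\mathcal N(\tau\vartheta(\bar C),\mathrm I)$, where
$$\vartheta(C)_Q=2^J\{C(Q)-4^{-J}\},\qquad \tau=r\sqrt{m/2}\;\mathrm P(W_t\in\mathcal W_0).\tag{4}$$

The test has two components. For the first, fix $q$ with $\ell_q<2^q$, and project $X$ onto the vectors that are constant on each square of level $q$. The *coarse test* $\psi^c_n$ rejects when the squared norm of this projection exceeds the $(1-\alpha)$-quantile of $\chi^2_{4^q}$.

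The *fine test* $\psi_n^f$ is used when $\sum_j\ell_j^{-2}=\infty$. Otherwise we set $\psi_n^f=0$. Write $\Lambda=\sum_{j=1}^J\ell_j^{-2}$, and choose $D=2^k$ with $\log_2\Lambda\le D<2\log_2\Lambda$.

**Step 1.** Put $j_0=J$. For $i=1,\dots,k$, let $B_i=\{j_i,\dots,j_{i-1}-D\}$, where $j_i$ is the largest integer for which
$$\lambda_i:=\sum_{j\in B_i}\ell_j^{-2}\ge2^{-i-1}\Lambda.$$
Each level has weight $\ell_j^{-2}\le1$, so the blocks and the gaps between them use total weight at most $\Lambda/2+k(D+1)$. Once $\Lambda$ exceeds an absolute constant, the blocks therefore exist and $j_k>4D$.

**Step 2.** For a vector $x$ indexed by $\mathcal Q_J$ and a square $Q$ of level at most $J$, put
$$x_0(Q)=2^{-J}\sum_{R\in\mathcal Q_J,\,R\subset Q}x_R.$$
For $Q$ of level at most $j_i$, define recursively
$$x_i(Q)=\frac1{\lambda_i}\sum_{j\in B_i}\frac{2^j}{\ell_j}\sum_{R\in\mathcal Q_j,\,R\subset Q}x_{i-1}(R)^2.\tag{5}$$
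This is additive in $Q$. It is a homogeneous polynomial of degree $2^i$ in the coordinates of $x$ inside $Q$.

**Step 3.** For $Q\in\mathcal Q_{4D}$, expand $x_k(Q)$ in monomials. Replace each power $x_R^a$ by the monic Hermite polynomial $\mathrm{He}_a(X_R)$, and call the result $T_Q$. Set
$$\psi_n^f=1\Big\{\max_{Q\in\mathcal Q_{4D}}|T_Q|>c_\Lambda\Big\},\qquad c_\Lambda=(16/\sqrt\Lambda)^D.$$

Up to constants, one application of (5) squares the signal, while it squares the noise variance and divides it by $\lambda_i$. Iterating makes the signal dominate once $\tau^2\Lambda$ exceeds a constant. For $\ell=\mathbf 1$, the degree $D$ is of order $\log\log n$.

## 5 Asymptotic size and local power

**Theorem 3.** *Suppose Assumptions A1–A4 hold, and let $\ell$ be a profile. There is a constant $c_1$, depending only on $s$, $d$ and the constant $b$ in A3, for which the following hold.*

*(a) Suppose $\sum_j\ell_j^{-2}=\infty$. Then $\mathrm E\psi_n^f\to0$ uniformly over $\mathcal P_0$. For each fixed $a<\infty$, we have $\mathrm E\psi_n^f\to1$ uniformly over all $L\ge1$ and all processes (2) with*
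$$\ell_j(\bar C)\le L\ell_j\quad(j\le J),\qquad c_1L(n\Lambda_n)^{-1/2}\le r\le an^{-1/2}.$$

*(b) The rejection probability of $\max(\psi_n^c,\psi_n^f)$ tends to $\alpha$ uniformly over $\mathcal P_0$. It tends to one uniformly over $\bigcup_{r\ge r_n}\mathcal P_1(r,\ell)$ in each of two cases: the series diverges and $r_n\ge c_1(n\Lambda_n)^{-1/2}$; or the series converges and $\sqrt n\,r_n\to\infty$.*

Theorems 1 and 3 together give the minimax rate.

**Corollary 1.** *Under A1–A4, the minimax rate for testing $\mathcal P_0$ against $\mathcal P_1(r,\ell)$ is $\rho_n=(n\Lambda_n)^{-1/2}$. If $r_n/\rho_n\to0$, the worst-case power of every test is at most its size plus $o(1)$. If $r_n/\rho_n\to\infty$, a test of asymptotic size $\alpha$ has worst-case power tending to one. In particular, $\rho_n=o(n^{-1/2})$ if and only if $\sum_j\ell_j^{-2}=\infty$, and always $\rho_n\ge(n\log_2n)^{-1/2}$.*

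For example, let $\ell_j=\min(2^j,Lj^\beta)$ for $j\ge1$, with fixed $L\ge1$ and $0\le\beta\le1$. Then
$$\rho_n\asymp\begin{cases}n^{-1/2}(\log n)^{\beta-1/2},&\beta<1/2,\\ (n\log\log n)^{-1/2},&\beta=1/2,\\ n^{-1/2},&\beta>1/2.\end{cases}$$

**Remark 3.** The fine test does not depend on the number $L$ in Theorem 3(a), which may vary with $n$. Hence the single fine test built for $\ell=\mathbf 1$ attains the first of these rates for all $\beta<1/2$ at once, among alternatives with $r=O(n^{-1/2})$. Its null rejection probability vanishes, so it can be added to any valid omnibus test without changing the asymptotic size. This is power enhancement in the sense of Fan et al. (2015).

Cramér–von Mises, chi-squared and kernel statistics formed from $X$ are quadratic in $X$. The last theorem shows that no fixed degree is enough.

**Theorem 4.** *Suppose A4 holds and $\sum_j\ell_j^{-2}=\infty$. Let $\psi_n$ reject when $p_n(X)>0$, where the $p_n$ are nonrandom polynomials of degree at most a fixed $D_0\ge1$. If*
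$$nr_n^2=o\big(\Lambda_n^{-1+1/(2D_0)}\big),$$
*then $\int\mathrm E_{r_n,C}\psi_n\,d\varpi(C)-\mathrm E_0\psi_n\to0$, with $\varpi$ as in Theorem 1.*

## 6 Conclusion

For real responses and directions restricted by an entropy profile, a series criterion decides whether the root-$n$ rate can be improved. The largest improvement is of order $\sqrt{\log n}$. Under our assumptions it is attainable with serial dependence and unknown conditional margins. The constants in the upper bound are large, so the test establishes the rate and is not proposed for samples of practical size. Sharp constants and vector responses are not treated here.

## Appendix A: Assumptions

Fix $A<\infty$, $b>0$, an integer $s>d$ and a known Borel set $\mathcal W_0\subset\mathbb R^d$, such that some process satisfies A1–A3.

**A1.** The process is strictly stationary and satisfies (1). Its strong mixing coefficients satisfy $\sum_{i\ge1}\alpha(i)\le A$.

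**A2.** $W_t$ has a density $f_W$, and $F(\cdot|w)$ and $G(\cdot|w)$ are continuous. For all $y$ and $z$, the functions $f_W$, $F(y|\cdot)f_W$ and $G(z|\cdot)f_W$ have continuous partial derivatives of orders $0,\dots,s$, all bounded by $A$.

**A3.** $f_W\ge b$ on $\mathcal W_0$, and $\mathrm P(W_t\in\mathcal W_0)\ge b$.

**A4.** The kernel $K$ is continuous, integrates to one, and has an integrable Fourier transform $\widetilde K$. It satisfies $\int(1+|u|^s)|K(u)|\,du<\infty$, and its moments of orders $1,\dots,s-1$ vanish. The bandwidth is $h=n^{-1/(2s+2d)}$.

**Remark on A1 and A4.** Summability is weaker than the mixing condition of Song and Wei (2021). Their bandwidth condition also requires a kernel of order greater than $d$.

## Appendix B: Technical Lemmas

The symbol $\lesssim$ hides constants that depend only on $A,b,d,s$ and $K$. We use three published inequalities. In the first two, $p$ is a polynomial of degree at most $D$ in independent normal variables with arbitrary means.

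* *Hypercontractivity* (Janson, 1997, Chapter 5). For real or complex coefficients,
$$\mathrm E|p|^4\le9^D(\mathrm E|p|^2)^2.\tag{6}$$
* *Anticoncentration* (Carbery and Wright, 2001, Theorem 8). There is an absolute constant $c_0$ such that, for real $p\ne0$ and $\epsilon>0$,
$$\mathrm P(|p|\le\epsilon\|p\|_2)\le c_0D\epsilon^{1/D}.\tag{7}$$
* *The covariance inequality* (Rio, 2017, Chapter 1). Real functions of two observations $i$ periods apart, each bounded by one, have covariance at most $4\alpha(i)$ in absolute value. Under A1, an average of $m$ consecutive values of such a function therefore has variance $\lesssim1/m$.

**Lemma B1.** *Let $u_j>0$ be constants and let $S_0=1$. Suppose that, given the past, $S_j$ either equals $S_{j-1}$ or is $2u_j$ times a binomial variable with parameters $S_{j-1}/u_j$ and $1/2$. If $\lambda>0$ and $\lambda\sum_{j\le J'}u_j\le1$, then $\mathrm Ee^{\lambda S_{J'}}\le e^{2\lambda}$.*

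*Proof.* Since $(1+e^{2x})/2\le e^{x+x^2/2}$, in both cases
$$\mathrm E[e^{aS_j}\mid\text{past}]\le\exp\{a(1+au_j/2)S_{j-1}\}\qquad(a>0).$$
Put $a_{J'}=\lambda$ and $a_{j-1}=a_j(1+a_ju_j/2)$. Then $\mathrm Ee^{\lambda S_{J'}}\le e^{a_0}$. Moreover $1/a_{j-1}\ge1/a_j-u_j/2$, so $1/a_0\ge1/(2\lambda)$. ∎

The next proof combines the Fourier argument of Bierens (1983) with the random-sign and dyadic argument of Rio (2017, Chapter 7).

**Lemma B2.** *Let $\varepsilon$ be the supremum of $|\widehat F-F|$ and $|\widehat G-G|$ over $y$, $z$ and $w\in\mathcal W_0$. Under A1–A4,*
$$\|\varepsilon\|_2\lesssim\bar\varepsilon:=n^{-1/4-3\kappa}\log n.$$

*Proof.* Let $\mathbb P_m$ be the empirical measure of the first $m$ observations. For $y\le\infty$, put
$$\widehat g(y,w)=h^{-d}\,\mathbb P_m\{K((w-W)/h)1(Y\le y)\}.$$
Taylor's formula gives $|\mathrm E\widehat g-Ff_W|\lesssim h^s$. Fourier inversion gives
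$$\sup_{y,w}|\widehat g-\mathrm E\widehat g|\lesssim h^{-d}\int|\widetilde K(x)|\,\Omega(x/h)\,dx,\qquad \Omega(x)=\sup_y\big|(\mathbb P_m-\mathrm P)\{e^{-\mathrm ix^\top W}1(Y\le y)\}\big|.$$

Take nested partitions of $\mathbb R$, the $i$th consisting of $2^i$ intervals $I$ of equal probability for $Y$. For any signs $\sigma_I$, the function $e^{-\mathrm ix^\top W}\sum_I\sigma_I1(Y\in I)$ has modulus one. Applying the covariance inequality and averaging over independent signs gives, for each partition and each $x$,
$$\sum_I\mathrm E\big|(\mathbb P_m-\mathrm P)\{e^{-\mathrm ix^\top W}1(Y\in I)\}\big|^2\lesssim1/m.$$

A half-line is a disjoint union of at most one interval from each partition with $i\le\lceil\log_2m\rceil$ and a subset of one interval $I$ from the last partition. That subset contributes at most $|(\mathbb P_m-\mathrm P)1(Y\in I)|+2/m$. Hence $\|\Omega(x)\|_2\lesssim m^{-1/2}\log n$, uniformly in $x$.

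It follows that $e_n:=\sup_{y,w}|\widehat g-Ff_W|$ satisfies
$$\|e_n\|_2\lesssim h^s+h^{-d}n^{-1/2}\log n\lesssim\bar\varepsilon,$$
because $s/(2s+2d)=1/4+3\kappa$. If $e_n\le b/2$, then $\widehat g(\infty,w)\ge b/2$ on $\mathcal W_0$, and so $|\widehat F-F|\le4e_n/b$ there. If $e_n>b/2$, the same bound is trivial. The argument for $\widehat G$ is identical. ∎

**Lemma B3.** *Let $\theta=\tau\vartheta(\bar C)$, as in (4). Under A4, the following hold uniformly over processes satisfying A1–A3 and (2).*

*(a) For $r\le n^{-1/4}$, the total variation distance between the law of $X$ and $\mathcal N(\theta,\mathrm I)$ tends to zero.*

*(b) For $r>n^{-1/4}$, we have $\mathrm E|X-\theta|=o(\tau)$.*

*Proof.* Put $M=2^J\le n^\kappa$ and $\xi_t=\phi(\widehat U_t)\otimes\phi(\widehat V_t)$. Then $|\phi|\le\sqrt M$ and $|\xi_t|\le M$. Let $\mathrm E_{t-1}$ condition on $\mathcal A_{t-1}$ and the earlier auxiliary draws. For $t>m$, this fixes $\widehat F$, $\widehat G$ and $\varepsilon$.

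Suppose $W_t\in\mathcal W_0$. By (1) and (2), the conditional law of $(Y_t,Z_t)$ is a mixture of two laws, and $U_t$ and $V_t$ are uniform under each. Under each law, $\widehat U_t$ and $U_t$ therefore fall in different dyadic intervals with probability at most $2M\varepsilon$. The same holds for $\widehat V_t$ and $V_t$.

Under the product component, the mean of $\xi_t$ is a tensor product of two vectors, each of norm at most $4M^{3/2}\varepsilon$. Under the other component, the mean is within $8M^2\varepsilon$ of $\vartheta(C_{W_t})$. If $W_t\notin\mathcal W_0$, the mean is zero. Thus
$$\big|\mathrm E_{t-1}\xi_t-r1(W_t\in\mathcal W_0)\vartheta(C_{W_t})\big|\le16M^3\varepsilon^2+8rM^2\varepsilon.$$

Each of the $M^2$ coordinates of $1(W_t\in\mathcal W_0)\vartheta(C_{W_t})$ is bounded by one, so the covariance inequality applies to its time average. With $d_t=\xi_t-\mathrm E_{t-1}\xi_t$, Lemma B2 gives
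$$\sqrt2X=\sqrt2\theta+\frac1{\sqrt m}\sum_td_t+N+\rho,\qquad \mathrm E|\rho|\lesssim\sqrt nM^3\bar\varepsilon^2+\sqrt n\,rM^2\bar\varepsilon+rM.\tag{8}$$
The martingale term and $N$ have $L^2$ norms $\lesssim M$. Since $\tau\asymp\sqrt n\,r$ and $\kappa<1/12$, part (b) follows.

For (a), note that the conditional law of the square containing $(\widehat U_t,\widehat V_t)$ is within $r+4M\varepsilon$ of uniform in total variation. Hence, in trace norm,
$$\|\mathrm E_{t-1}d_td_t^\top-\Sigma\|\lesssim M^2(r+M\varepsilon).$$
For a Borel set $B$, let $\Psi(x)=\mathrm P\{\theta+(x+N)/\sqrt2\in B\}$. The covariance of $N$ dominates $\mathrm I$, so $\Psi$ is the convolution of a $[0,1]$-valued function with the standard normal density. Its first three derivatives along unit vectors are therefore bounded by absolute constants.

Replace the $d_t$, from last to first, by independent $\mathcal N(0,\Sigma)$ vectors, and expand $\Psi$ to second order at each replacement. The first-order terms have mean zero. We obtain
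$$|\mathrm P(X\in B)-\mathcal N(\theta,\mathrm I)(B)|\lesssim\mathrm E|\rho|+M^2(r+M\bar\varepsilon)+M^3n^{-1/2}.$$
For $r\le n^{-1/4}$, the right side is $O(n^{-\kappa}\log^2n)$. ∎

The last two lemmas concern Steps 1–3 when $X$ is exactly $\mathcal N(\mu,\mathrm I)$. We have $\mathrm E\,\mathrm{He}_a(X_R)=\mu_R^a$, and therefore $\mathrm ET_Q=\mu_k(Q)$. The $T_Q$ are independent, because they use disjoint coordinates.

**Lemma B4.** *If $X\sim\mathcal N(0,\mathrm I)$, then $\mathrm ET_Q^2\le(128/\Lambda)^D|Q|$.*

*Proof.* Let $\zeta$ have independent standard complex normal coordinates. For a real polynomial $p(x)=\sum_\nu p_\nu x^\nu$, both $\mathrm E|p(\zeta)|^2$ and the second moment of its Hermite version equal $\sum_\nu\nu!\,p_\nu^2$. Thus $\mathrm ET_Q^2=\mathrm E|\zeta_k(Q)|^2$.

The variables $\zeta_i(R)$, $R\in\mathcal Q_{j_i}$, are i.i.d. By homogeneity, their law is invariant under rotations of the complex plane, so they are centered. Additivity gives $\mathrm E|\zeta_i(Q)|^2=v_i|Q|$ for constants $v_i$, with $v_0=1$.

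Fix $i\ge1$ and $Q\in\mathcal Q_{j_i}$. Let $R$ and $R'$ run over the squares of level $j_{i-1}$ inside $Q$. Put $z_R=\zeta_{i-1}(R)$ and $w_j=2^j/\ell_j$. Then
$$\lambda_i\zeta_i(Q)=\sum_{R,R'}a_{RR'}z_Rz_{R'},\qquad a_{RR'}=\sum_{j\in B_i}w_j\,1(R,R'\text{ lie in one square of level }j).$$
By independence and rotation invariance, products belonging to distinct unordered pairs are orthogonal. Hence
$$\lambda_i^2v_i|Q|\le2v_{i-1}^2\sum_{R,R'}a_{RR'}^2|R||R'|+\sum_Ra_{RR}^2\,\mathrm E|z_R|^4.$$

The first sum equals
$$|Q|\sum_{j,j'\in B_i}w_jw_{j'}4^{-\max(j,j')}=|Q|\sum_{j,j'\in B_i}\frac{2^{-|j-j'|}}{\ell_j\ell_{j'}}\le3\lambda_i|Q|.$$
For the second sum, the Cauchy–Schwarz inequality gives
$$a_{RR}^2\le\lambda_i\sum_{j\in B_i}4^j\le\tfrac43\lambda_i4^{-D}/|R|.$$
Since $z_R$ has degree at most $D/2$, (6) gives $\mathrm E|z_R|^4\le3^Dv_{i-1}^2|R|^2$. The second sum is therefore at most $\frac43\lambda_iv_{i-1}^2|Q|$.

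Combining the two bounds,
$$v_i\le8v_{i-1}^2/\lambda_i\le2^{i+4}v_{i-1}^2/\Lambda.$$
The numbers $y_i=2^{i+6}v_i/\Lambda$ thus satisfy $y_i\le y_{i-1}^2$, with $y_0=64/\Lambda$. So $v_k\le\Lambda(64/\Lambda)^D$, and the claim follows from $\Lambda\le2^D$. ∎

**Lemma B5.** *Let $L\ge1$, and let $C$ be a copula with $\ell_j(C)\le L\ell_j$ for $j\le J$. Let $X\sim\mathcal N(\mu,\mathrm I)$, where $\mu_R=\tau2^JC(R)$ and $\tau\ge16e^8L/\sqrt\Lambda$. Then*
$$\mathrm P(\psi_n^f=0)\le\delta_D:=c_0De^{-D}+\exp\Big\{-\frac{(16/9)^D}{2(D+1)}\Big\}.$$

*Proof.* We first bound the means. The set functions $\mu_i$ are nonnegative and additive, and $\mu_0=\tau C$. They are positive on every square charged by $C$.

Fix $Q\in\mathcal Q_{4D}$ with $C(Q)>0$. Draw a point from $C$ conditioned on $Q$, let $R_j$ be its square of level $j$, and write $\mathrm E^Q$ for the expectation. Define
$$\Gamma_i(j)=\mathrm E^Q\log\frac{\mu_i(R_j)}{C(R_j)},\qquad4D\le j\le j_i.$$
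Additivity and nonnegativity make the ratio a supermartingale in $j$. By Jensen's inequality, $\Gamma_i(j)$ is therefore nonincreasing in $j$.

Dropping from (5) the squares not charged by $C$ gives
$$\frac{\mu_i(R_{j_i})}{C(R_{j_i})}\ge\sum_{j\in B_i}\frac{\ell_j^{-2}}{\lambda_i}\,\mathrm E^Q\Big[2^j\ell_jC(R_j)\Big(\frac{\mu_{i-1}(R_j)}{C(R_j)}\Big)^2\,\Big|\,R_{j_i}\Big].$$
The weights $\ell_j^{-2}/\lambda_i$ sum to one. Jensen's inequality and the monotonicity of $\Gamma_{i-1}$ yield
$$\Gamma_i(j_i)\ge2\Gamma_{i-1}(j_{i-1})-e_i(Q),\qquad e_i(Q)=\sum_{j\in B_i}\frac{\ell_j^{-2}}{\lambda_i}\,\mathrm E^Q\log\frac1{2^j\ell_jC(R_j)}.$$
Starting from $\Gamma_0=\log\tau$ and iterating, we obtain
$$\log\frac{\mu_k(Q)}{C(Q)}=\Gamma_k(4D)\ge D\Big\{\log\tau-\sum_{i=1}^k2^{-i}e_i(Q)\Big\}.$$

The entropy bound gives $\sum_QC(Q)e_i(Q)\le\log L$ for each $i$. Define
$$g(Q)=\sum_{i=1}^k2^{-i}e_i(Q)-\log L-D^{-1}\log C(Q)-6.$$
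Since $H_{4D}(C)/D\le4\log4<6$, the preceding bounds and the assumption on $\tau$ give
$$\sum_QC(Q)g(Q)\le0,\qquad \|T_Q\|_2\ge\mu_k(Q)\ge c_\Lambda e^{D\{2-g(Q)\}}.\tag{9}$$

We now distinguish two cases. Suppose first that $g(Q)\le-D$ for some charged square $Q$. Then (7) and (9) give $\mathrm P(|T_Q|\le c_\Lambda)\le c_0De^{-D}$.

Otherwise $g+D$ is positive and has $C$-mean at most $D$. By Markov's inequality, the squares with $g(Q)\le1$ have total mass at least $1/(D+1)$. The margins of $C$ are uniform, so each square of level $4D$ has mass at most $16^{-D}$. There are thus at least $16^D/(D+1)$ squares with $g(Q)\le1$.

For each of them, (9) gives $\|T_Q\|_2\ge2c_\Lambda$. The Paley–Zygmund inequality and (6) then give
$$\mathrm P(|T_Q|>c_\Lambda)\ge\mathrm P\big(T_Q^2>\tfrac14\mathrm ET_Q^2\big)\ge\tfrac12\,9^{-D}.$$
Independence of the $T_Q$ completes the proof. ∎

## Appendix C: Main Proofs

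**Proof of Theorem 1.** Put $\tilde\ell_j=2^{\lfloor\log_2\ell_j\rfloor}$, so that $\tilde\ell_j/\tilde\ell_{j-1}\in\{1,2\}$. We construct random sets $E_j\subset\mathcal Q_j$, starting from $E_0=\mathcal Q_0$.

* If $\tilde\ell_j=2\tilde\ell_{j-1}$, keep all four children of every square in $E_{j-1}$.
* Otherwise, toss an independent fair coin for each square in $E_{j-1}$. Keep either its two diagonal children or its two antidiagonal children.

Each row and each column of $\mathcal Q_j$ contains exactly $\tilde\ell_j$ squares of $E_j$. The uniform law $C_j$ on their union is therefore a copula, and its density is $2^j/\tilde\ell_j$ on that union. Later steps do not change the masses of the squares of level $j$. Hence the $C_j$ converge to a copula $C$ with $\ell_j(C)=\tilde\ell_j\le\ell_j$. Let $\varpi$ be the law of $C$.

We first replace $C$ by $C_{J'}$, where $J'=3\lfloor\log_2n\rfloor$. Condition on the $W_t$ and on the coins up to level $J'$. The squares of level $J'$ that contain the $n$ observations have the same joint law under $C$ and under $C_{J'}$.

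If these squares are distinct, the positions within them are governed by disjoint sets of coins. After averaging over those coins, the positions are independent and uniform, as they are under $C_{J'}$. The two mixtures therefore differ in total variation by at most the probability that two observations share a square. Since $Y_t$ is uniform, this probability is at most $\binom n22^{-J'}\le4/n$.

Let $\mathcal L$ be the likelihood ratio of the mixture based on $C_{J'}$ with respect to the null. Let $(E_j')$ be an independent copy of $(E_j)$. The inner product of the two copula densities at level $j$ is
$$S_j=|E_j\cap E_j'|/\tilde\ell_j^2,$$
where $|E_j\cap E_j'|$ is the number of common squares. Consequently
$$\mathrm E_0\mathcal L^2=\mathrm E\{1+r^2(S_{J'}-1)\}^n\le e^{-nr^2}\,\mathrm Ee^{nr^2S_{J'}}.$$

At a step of the first kind, $S_j=S_{j-1}$. At a step of the second kind, each common square independently has two common children or none, with equal probabilities. Lemma B1 applies with $u_j=\tilde\ell_j^{-2}\le4\ell_j^{-2}$. Since $\ell$ is nondecreasing, $\sum_{j\le J'}u_j\le12\Lambda_n$. We conclude that $\mathrm E_0\mathcal L^2\le e^{nr^2}$. The total variation distance from this mixture to the null is at most $\frac12(\mathrm E_0\mathcal L^2-1)^{1/2}$, which proves (3). ∎

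**Proof of Theorem 2.** Take nested partitions of the first coordinate of $W$, the $j$th consisting of $2^j$ intervals of equal probability. Use the preceding construction with $\ell=\mathbf 1$, but toss the coins of step $j$ separately for each interval $I$ of the $j$th partition. This gives sets $E_j(I)$, each refining the set of the parent interval. Following the intervals that contain the first coordinate of $w$ gives a copula $C_w\in\mathcal C(\mathbf 1)$.

The truncation argument is unchanged. The inner product of the densities, averaged over $W$, is now
$$S_j=2^{-j}\sum_I|E_j(I)\cap E_j'(I)|.$$
Step $j$ involves $2^jS_{j-1}$ pairs of an interval and a common square. Each pair independently yields two common children or none, with equal probabilities. Lemma B1 applies with $u_j=2^{-j}$, and these sum to at most one. Hence $\mathrm E_0\mathcal L^2\le e^{nr^2}$ whenever $nr^2\le1$. ∎

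**Proof of Theorem 3.** (a) Here $\Lambda\to\infty$, and so $D\to\infty$. By Lemma B3(a), we may take $X$ to be exactly Gaussian. Under the null, Lemma B4 and Chebyshev's inequality give
$$\mathrm E\psi_n^f\le c_\Lambda^{-2}(128/\Lambda)^D=2^{-D}\to0.$$

For large $n$, we have $\tau\ge br\sqrt n/3$. Monotonicity of $\ell$ also gives $\Lambda\ge\kappa\Lambda_n/4$. With $c_1=96e^8/(b\sqrt\kappa)$, the condition of Lemma B5 therefore holds for $C=\bar C$.

The true mean $\tau\vartheta(\bar C)$ differs from the vector $\mu$ of that lemma by a constant vector of norm $\tau\le a$. The likelihood ratio between the two Gaussian laws has second moment $e^{\tau^2}$. By the Cauchy–Schwarz inequality, the probability of acceptance is at most $e^{a^2/2}\delta_D^{1/2}$, which tends to zero.

(b) The claim about size follows from Lemma B3(a) and part (a). For the power, the projection of $\vartheta(\bar C)$ used by the coarse test has squared norm
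$$4^q\sum_{Q\in\mathcal Q_q}\bar C(Q)^2-1\ge4^qe^{-H_q(\bar C)}-1\ge2^q/\ell_q-1>0,$$
by Jensen's inequality. Apply Lemma B3(a) for $r\le n^{-1/4}$ and Lemma B3(b) for larger $r$. Uniformly over $r\ge an^{-1/2}$, the limiting power of the coarse test is then bounded below by a quantity that tends to one as $a\to\infty$.

This proves the claim when the series converges. When it diverges, part (a) with $L=1$ covers $r_n\le r\le an^{-1/2}$ for every fixed $a$, and we again let $a\to\infty$. ∎

**Proof of Corollary 1.** For $n\ge2$ we have $1/4\le\Lambda_n\le\log_2n$. If $r_n/\rho_n\to0$, then $nr_n^2\Lambda_n\to0$ and $nr_n^2\to0$, so Theorem 1 gives the lower bound. Theorem 3(b) gives the upper bound. ∎

**Proof of Theorem 4.** By Lemma B3(a), we may take $X=\theta+N_0$. Here $N_0$ is standard normal, $\theta=\tau\vartheta(C)$ with $\tau^2\le nr_n^2$, and $C\sim\varpi$ is independent of $N_0$. The claim is trivial for constant polynomials, so we may assume $\operatorname{Var}p_n(N_0)=1$.

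Let $\theta'$ be an independent copy of $\theta$. Then $\langle\theta,\theta'\rangle=\tau^2(S_J-1)$, with $S_J$ as in the proof of Theorem 1. Lemma B1 with $\lambda=1/(4\Lambda_n)\le1$ gives
$$\lambda^{2i}\,\mathrm ES_J^{2i}/(2i)!\le e^{2\lambda}-1\le7\lambda.$$
Hence $\mathrm E(S_J-1)^{2i}=O(\Lambda_n^{2i-1})$ for each fixed $i\ge1$.

For any tensor $\mathsf A$ of order $i$, with $1\le i\le D_0$, the Cauchy–Schwarz inequality gives
$$\mathrm E\langle\mathsf A,\theta^{\otimes i}\rangle^2=\langle\mathsf A\otimes\mathsf A,\mathrm E\theta^{\otimes2i}\rangle\le|\mathsf A|^2\big(\mathrm E\langle\theta,\theta'\rangle^{2i}\big)^{1/2}.$$
The last factor is $O\{(\tau^2\Lambda_n^{1-1/(2i)})^i\}=o(1)$. The Hermite expansion of $p_n$ shows that $\mathrm E|\nabla^ip_n(N_0)|^2\le D_0^i$. Taylor's formula therefore gives
$$p_n(\theta+N_0)-p_n(N_0)\to0\quad\text{in }L^2.$$

Finally, $\|p_n(N_0)\|_2\ge1$, so (7) gives $\mathrm P(|p_n(N_0)|\le\epsilon)\le c_0D_0\epsilon^{1/D_0}$ for every $\epsilon>0$. The two values of $p_n$ thus have the same sign with probability tending to one, which proves the theorem. ∎
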